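# Bias in the Dark: The Exact Cost of Minimax-Fair SGD without Group Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on heterogeneous data can serve small sub-populations much worse than necessary, and the standard remedy requires the group of every sample. We show that in the centred teacher-mixture model, online SGD can approach the minimax-fair classifier without group labels, for any number of groups with arbitrary variances. We also determine the cost. Suppose that some classifier has error at most $a$ on every group, and that we must certify error at most $b>a$ for all but a fraction $\rho$ of the population. Then $d\,\rho^{-\gamma-o(1)}$ samples suffice in dimension $d$, where

$$\gamma=\min\Big\{\frac{\pi}{2\psi},\ \frac1{\sin^2\psi}\Big\},\qquad \cos\psi=\frac{\sin\pi a}{\sin\pi b},$$

and no algorithm has a smaller exponent. For $a<1/4$, one pass of SGD attains this exponent. When $b$ is close to $a$, the protocol weights its mistakes by a sign-changing Bessel function. Its exponent is then of order $(b-a)^{-1/2}$, whereas every monotone certificate needs order $(b-a)^{-1}$. If the cluster means may be shifted, no finite exponent exists.

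## 1 Introduction

Jain, Nobahari, Baratin and Sarao Mannelli [1] solved the dynamics of online SGD with squared loss in the teacher-mixture (TM) model [2], where each sub-population labels its data by its own linear rule. They found that three properties of a group drive the bias at different times: its class imbalance, its variance and its representation. They noted that this can mislead methods which infer groups from early training, and they named theory-based training protocols for mitigation as the next goal.

We pursue that goal when group labels are unavailable. The centred case of [1] shows the difficulty. The direction of an input says nothing about its group. The teachers conflict, so a fair classifier must also make mistakes on the majority, and these can vastly outnumber all the samples of a minority. Neither clustering the inputs nor collecting the mistakes isolates the disadvantaged groups. Can training still find the classifier with the best worst-group error, and from how much data?

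Our starting point is that weighting *samples* by their margin amounts, on average, to weighting *groups* by their current error. The two weightings are related by a Laplace transform. Inverting this transform with the least noise gives an optimal protocol.

The contributions are as follows.

- **A group-blind protocol.** Online SGD reaches the optimal worst-group error up to any fixed tolerance, provided that this optimum is below $1/4$. Its sample size is linear in $d$. It needs no separation between teachers and no bound on the number of groups.
- **The exact exponent.** We compute the optimal exponent $\gamma(a,b)$ for all $0<a<b<1/2$, with a lower bound against all algorithms. It has a phase transition at $\sin\pi b=\sqrt2\sin\pi a$.
- **A cost for each source of bias.** The three drivers found in [1] behave differently without group labels.
  1. *Variance* is removed at no cost.
  2. *Representation* has the polynomial cost $\rho^{-\gamma}$.
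  3. *Shifts*, which create class imbalance, have a superpolynomial cost.

### 1.1 Further related works

**Worst-group learning.** Group distributionally robust optimisation (DRO) [3] uses group labels, as does its recent analysis for a single neuron [4]. Without labels, one can control the risk on every subset of a given mass [5, 6], tilt the loss [7], or up-weight mistakes [8]. A guarantee over all subsets of mass $\rho$ is vacuous for the classification error once the overall error exceeds $\rho$. Sohoni et al. [9] obtain the optimal robust risk when the subclasses are different Gaussians in a feature space that can be recovered. In our setting all groups may have the same input law. Optimal control of order-parameter equations [10] is another way to design protocols, given the parameters of the model. To our knowledge, none of these approaches gives a group-blind minimax guarantee for conflicting teachers.

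**Mixtures of linear rules.** Chen, De and Vijayaraghavan [11] recover separated teachers at a cost that is superpolynomial when the number of groups grows. Diakonikolas, Kane and Sun [12] prove a corresponding statistical query lower bound. Our protocol never recovers the teachers. In linear social choice, Ge et al. [13] show that one binary answer per voter identifies the mean voter but not the second moment, which obstructs inequality-aware objectives. Their example uses antipodal voters. Our results show that one answer each suffices for the worst-group error whenever its optimum is below $1/2$.

**Analytic continuation and mixture testing.** Power laws governed by harmonic measure are familiar in analytic continuation [14]. The closest analytic result is that of Brown and Grabovsky [15] on extrapolating completely monotone functions, whose slit half-plane is ours after an inversion. The use of complex analysis to match estimators with two-point lower bounds follows work on population recovery [16]. The branch $1/\sin^2\psi$ is the exponent for detecting a sparse component of larger variance [17]. The lower bound for shifts uses standard moment matching [18].

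## 2 Problem setup

**Data distribution.** A *centred TM population* in dimension $d\ge2$ has finitely many groups, with weights $\rho_j$, variances $\Delta_j>0$ and unit teachers $u_j$. A sample comes from group $j$ with probability $\rho_j$, and then

$$x\sim\mathcal N(0,\Delta_jI_d),\qquad y=\operatorname{sign}(u_j\cdot x).$$

The learner sees only $(x,y)$. All parameters, including the number of groups, are unknown and unrestricted.

We also consider *noisy populations*. There $\Delta_j=1$, $\|u_j\|\le1$, and
$$y=\operatorname{sign}\Big(u_j\cdot x+\sqrt{1-\|u_j\|^2}\,Z\Big)$$
with an independent $Z\sim\mathcal N(0,1)$.

**Model.** The student is a unit vector $w$ and predicts $\operatorname{sign}(w\cdot x)$. In both settings its error on group $j$ is

$$\operatorname{err}_j(w)=\theta_j/\pi,\qquad \cos\theta_j=u_j\cdot w .$$

The benchmark is $\mathrm{OPT}=\min_w\max_j\operatorname{err}_j(w)$. We call $w$ **$(b,\rho)$-fair** if the groups with $\operatorname{err}_j(w)>b$ have total weight less than $\rho$. In particular, every group of weight at least $\rho$ then has error at most $b$.

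**Goal.** Fix $0<a<b<1/2$. A *certified learner* returns a classifier or abstains, as in [19]. It must meet two requirements.

1. On every population, it returns a classifier that is not $(b,\rho)$-fair with probability at most $0.1$.
2. If $\mathrm{OPT}\le a$, it abstains with probability at most $0.1$.

Let $n^*(d,\rho)$ be the least sample size of a certified learner for centred TM populations. Write $s_a=\sin\pi a$ and define

$$\psi=\arccos\frac{s_a}{s_b},\qquad \gamma(a,b)=\begin{cases}\pi/(2\psi),&\psi\le\pi/4,\\[2pt] 1/\sin^2\psi,&\psi\ge\pi/4.\end{cases}\tag{1}$$

This function is continuous and equals the smaller of the two expressions.

## 3 SGD analysis

This section states the main results. Their proofs are in Appendices B and C.

### 3.1 From sample weights to group weights

Replace each sample by the *signed sample* $z=y\chi\,x/\|x\|$, where $\chi$ is an independent chi variable with $d$ degrees of freedom. Given the group, $z$ is a standard Gaussian conditioned on $u_j\cdot z>0$. This removes the variances exactly. For noisy populations take $z=yx$.

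Let $t=w\cdot z$ be the margin and $P_w=I-ww^\top$. A *filter* is a real function $h$ that vanishes for $t\ge0$. We study the update

$$w\leftarrow\frac{w+\eta G}{\|w+\eta G\|},\qquad G=|t|\,h(t)\,P_wz.\tag{2}$$

This is spherical SGD on the squared margin of the mistakes, with each gradient weighted by $h$.

Let $R$ have the Rayleigh density $Re^{-R^2/2}$ on $(0,\infty)$. Define the *response* and the *noise* of the filter by

$$S(s)=\mathbb E\,h(-sR),\qquad V(s)=\mathbb E\big[(1+R^4)\,h(-sR)^2\big].$$

We only use filters for which $V$ is finite on $(0,1]$ and $\int_0^\pi V(\sin\alpha)\,d\alpha<\infty$.

**Lemma 3.1.** *For a sample from group $j$,*

$$\mathbb E_j\,h(t)=\frac1\pi\int_0^{\theta_j}S(\sin\alpha)\,d\alpha,\qquad \mathbb E_j\,G=\frac{\sin\theta_j}{\pi}\,S(\sin\theta_j)\,P_wu_j,\tag{3}$$

$$\max\Big\{\mathbb E_j\,h(t)^2,\ \frac1d\,\mathbb E_j\|G\|^2\Big\}\le\frac1\pi\int_0^{\theta_j}V(\sin\alpha)\,d\alpha.\tag{4}$$

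Each group therefore pulls the student along its own teacher, with a strength determined by its own error.

### 3.2 Two filters

We want a response that is small on well-served groups and large on badly served ones. Put $r=t^2/(4s_a^2)$ and, for $t<0$, consider

$$h_{\rm thr}(t)=e^{2r_0}\,\mathbf 1\{r>r_0\},\qquad h_{\rm Bes}(t)=\frac{\sinh\pi\tau}{\pi(1+2\tau)}\,e^{r}K_{i\tau}(r).\tag{5}$$

Here $K_{i\tau}(r)=\int_0^\infty e^{-r\cosh x}\cos(\tau x)\,dx$ is the modified Bessel function of imaginary order. It is real, and it changes sign for small $r$.

**Lemma 3.2.** *Let $A\ge2$. Use $h_{\rm thr}$ if $\psi\ge\pi/4$ and $h_{\rm Bes}$ otherwise. The parameter $r_0$ or $\tau$ can be chosen so that the following hold, with $C=C(a,b)$.*

- *(F1) $|S(s)|\le1$ for $0<s\le s_a$.*
- *(F2) $S\ge A$ on $[s_b,1]$, and $0\le S(s)\le C\,S(s')$ for $s_a\le s\le s'\le1$.*
- *(F3) $V(s)\le\Lambda\,(s^{-1/2}+|S(s)|)$ on $(0,1]$, where $\Lambda=CA^{\gamma(a,b)}(1+\log A)^C$.*

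### 3.3 The protocol and its optimality

The protocol takes $A$ proportional to $1/\rho$ and builds the filter for levels slightly inside $(a,b)$. It has three stages, each using fresh samples.

1. Initialise $w$ at the normalised mean of $O(d)$ signed samples.
2. Run (2) for $O(d\Lambda)$ steps, with $\eta$ proportional to $1/(d\Lambda)$.
3. Choose an iterate uniformly at random and average $h(t)$ over $O(\Lambda)$ samples. Return the iterate if this average is below a constant, and abstain otherwise.

**Theorem 3.3.** *Fix $0<a<b<1/2$ and let $\gamma=\gamma(a,b)$.*

*(i) For every $\gamma'>\gamma$ there is $C=C(a,b,\gamma')$ such that $n^*(d,\rho)\le Cd\rho^{-\gamma'}$ for all $d$ and all $\rho\le1/2$.*

*(ii) If $a<1/4$, the protocol attains this bound, for any fixed failure probability. Each sample costs $O(d)$ operations and at most one evaluation of $h$.*

*(iii) If $\rho\to0$ and $d/\log(1/\rho)\to\infty$, then $n^*(d,\rho)\ge\rho^{-\gamma+o(1)}$.*

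*In particular, $n^*(d,\rho)=\rho^{-\gamma+o(1)}$ whenever $\log(1/\rho)\ll d\le\rho^{-o(1)}$.*

The lower bound in (iii) uses many light groups. With label noise a few groups suffice, and the exponent can then be compared directly with that of learning from group labels.

**Theorem 3.4.** *Parts (i) and (ii) also hold for noisy populations. For these, the lower bound $\rho^{-\gamma+o(1)}$ holds in every dimension, even if there are at most $\log^3(1/\rho)$ groups. With that many groups and with group labels, $d\rho^{-1-o(1)}$ samples suffice.*

The learner need not know $\mathrm{OPT}$: it can raise the level $a$ in small steps until the third stage accepts. The resulting order of the exponent is optimal even when no certificate is required.

To state this, consider centred TM populations with $\mathrm{OPT}\le0.24$. Let $\Gamma(\varepsilon)$ be the infimum of the $\gamma'$ for which some learner, for all $d$ and $\rho$, returns an $(\mathrm{OPT}+\varepsilon,\rho)$-fair classifier with probability $0.9$ from $C(\varepsilon,\gamma')\,d\rho^{-\gamma'}$ samples.

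**Theorem 3.5.** *As $\varepsilon\to0$, $\Gamma(\varepsilon)=\Theta(\varepsilon^{-1/2})$. The upper bound is attained by the protocol with increasing levels.*

## 4 Insights

### 4.1 Variance and representation

**Standard training does not correct itself.** For the squared and logistic losses, $-\ell'(t)$ is a positive constant plus an odd function [20]. In a centred population, the odd part contributes a gradient parallel to $w$. Population gradient flow from zero therefore stays on the line spanned by $\sum_j\rho_j\sqrt{\Delta_j}\,u_j$, in agreement with the zero-shift solution of [1]. Along this flow the group losses may cross, but the classification errors are constant for all positive times.

Take two groups of equal variance with teachers at angle $2\pi a$. Then $\mathrm{OPT}=a$, while the error of the minority tends to $2a$ as its weight vanishes. Theorem 3.3 removes this factor of two.

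**Sharp certificates must be non-monotone.** An *audit* of a given $w$ is a test based on $n$ margins. It must accept with probability at least $0.9$ if all group errors are at most $a$, and with probability at most $0.1$ if $w$ is not $(b,\rho)$-fair. The statistic in the third stage gives an audit with $n=\rho^{-\gamma-o(1)}$ in any dimension.

Call an audit *monotone* if increasing a margin never lowers the probability of acceptance. Thresholding the CVaR, DRO or tilted risk of any non-increasing margin loss is a monotone test.

**Proposition 4.1.** *Every monotone audit needs $n\ge\rho^{-1/\sin^2\psi+o(1)}$, even for populations with at most two groups.*

For $b=a+\varepsilon$ and $\varepsilon\to0$,

$$\gamma\sim\sqrt{\frac{\pi\tan\pi a}{8\varepsilon}},\qquad \frac1{\sin^2\psi}\sim\frac{\tan\pi a}{2\pi\varepsilon}.$$

For $a=0.1$, the two exponents are as follows.

| $b$ | 0.15 | 0.12 | 0.11 | 0.101 |
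|---|---|---|---|---|
| optimal exponent | 1.86 | 2.73 | 3.72 | 11.3 |
| monotone exponent | 1.86 | 3.39 | 5.96 | 52.5 |

A monotone audit has to wait for mistakes so extreme that well-served groups hardly ever make them. The Bessel filter also uses ordinary mistakes, and its changing sign cancels the contribution of all well-served groups at once.

### 4.2 Shifts and class imbalance

In the general TM model, group $j$ has inputs $\mathcal N(v_j/\sqrt d,\Delta_jI_d)$, with means of norm $O(1)$. The next result shows that centring cannot be dropped from Theorem 3.3.

**Theorem 4.2.** *There are absolute constants $\varepsilon_0,c>0$ such that the following holds for all $d\ge2$ and all small $\rho$. Consider TM populations with $O(\log(1/\rho))$ groups, all of weight at least $\rho$, with unit variances and means of norm at most $2$. A learner without group labels that reaches worst-group error $\mathrm{OPT}+\varepsilon_0$ with probability $0.9$ on all of them needs at least $\rho^{-c\log\log(1/\rho)}$ samples.*

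## 5 Conclusion

In the centred teacher mixture, a reweighting of mistakes steers SGD towards the minimax-fair classifier without identifying any group. The optimal sample exponent is (1), and shifts make it infinite.

The results concern linear students and isotropic Gaussian clusters, and the cancellation in the Bessel filter uses this structure. For $a\ge1/4$, our optimal learner takes time exponential in $d$. We have not determined the joint dependence on $d$ and $\rho$ when $d$ is polynomially large in $1/\rho$. Nor have we determined the exponent for noiseless populations in which every group has weight at least $\rho$; there we prove only the upper bound.

## References

[1] A. Jain, R. Nobahari, A. Baratin, S. Sarao Mannelli. Bias in motion: theoretical insights into the dynamics of bias in SGD training. NeurIPS 2024. arXiv:2405.18296.

[2] S. Sarao Mannelli, F. Gerace, N. Rostamzadeh, L. Saglietti. Bias-inducing geometries: an exactly solvable data model with fairness implications. arXiv:2205.15935.

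[3] S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang. Distributionally robust neural networks for group shifts. ICLR 2020.

[4] G. Cao, S. Li, S. Karmalkar, J. Diakonikolas. Robust learning of a group DRO neuron. arXiv:2601.18115.

[5] T. Hashimoto, M. Srivastava, H. Namkoong, P. Liang. Fairness without demographics in repeated loss minimization. ICML 2018.

[6] J. Duchi, H. Namkoong. Learning models with uniform performance via distributionally robust optimization. Ann. Statist., 2021.

[7] T. Li, A. Beirami, M. Sanjabi, V. Smith. Tilted empirical risk minimization. ICLR 2021.

[8] E. Z. Liu et al. Just train twice: improving group robustness without training group information. ICML 2021.

[9] N. Sohoni, J. Dunnmon, G. Angus, A. Gu, C. Ré. No subclass left behind. NeurIPS 2020. arXiv:2011.12945.

[10] F. Mignacco, F. Mori. A statistical physics framework for optimal learning. arXiv preprint, 2025.

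[11] A. Chen, A. De, A. Vijayaraghavan. Algorithms for learning a mixture of linear classifiers. ALT 2022.

[12] I. Diakonikolas, D. M. Kane, Y. Sun. SQ lower bounds for learning mixtures of linear classifiers. arXiv:2310.11876.

[13] L. Ge, D. Halpern, G. Kehne, Y. Vorobeychik. Linear social choice with few queries: a moment-based approach. arXiv:2603.19510.

[14] L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. BIT Numer. Math., 2020.

[15] H. J. Brown, Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

[16] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT 2017.

[17] T. T. Cai, X. J. Jeng, J. Jin. Optimal detection of heterogeneous and heteroscedastic mixtures. J. R. Stat. Soc. B, 2011.

[18] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist., 2020.

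[19] P. S. Thomas et al. Preventing undesirable behavior of intelligent machines. Science, 2019.

[20] G. Patrini, F. Nielsen, R. Nock, M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. ICML 2016.

[21] J. W. Craig. A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. MILCOM 1991.

[22] I. S. Gradshteyn, I. M. Ryzhik. *Table of Integrals, Series, and Products*. Academic Press.

# Appendix

## A Notation

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $L=\log(1/\rho)$. Positive constants $c,C$ may depend on the error levels, on $\gamma'$ and on the failure probability. They never depend on $d$, $\rho$, $A$ or the population.

The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard inequalities

$$\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\le\sqrt{nH^2(P,Q)},\qquad H^2\le2\,\mathrm{TV},\qquad \frac{\phi(x)}{1+x}\le\Phi(-x)\le e^{-x^2/2}\quad(x\ge0).$$

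A noisy teacher $u$ extends to the unit vector $(u,\sqrt{1-\|u\|^2})\in\mathbb R^{d+1}$. Its signed sample consists of the first $d$ coordinates of a noiseless signed sample in $\mathbb R^{d+1}$. Appendix B therefore treats both kinds of population together.

## B Proofs of the upper bounds

### B.1 Proof of Lemma 3.1

Work with a unit teacher $u$, in $\mathbb R^{d+1}$ if necessary, at angle $\theta$ from $w$. Following [21], use polar coordinates in a plane containing $u$ and $w$. The projection of $z$ on this plane has a Rayleigh radius $R$ and an independent angle, uniform on a half-circle. The mistakes form an arc of length $\theta$, on which $t=-R\sin\alpha$ with $0<\alpha<\theta$. This gives the first identity in (3) and the bound on $\mathbb E_jh^2$.

The other coordinates are at most $d-1$ independent standard Gaussians. Given the planar coordinates, the mean of $\|G\|^2$ is thus at most
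$$h^2R^2(R^2+d-1)\le d\,(1+R^4)\,h^2 .$$
This proves (4).

For $0<\theta<\pi$, write $u=\cos\theta\,w+\sin\theta\,v$ with a unit vector $v\perp w$. The pair $(t,\xi)=(w\cdot z,v\cdot z)$ has density $2\phi(t)\phi(\xi)\mathbf 1\{\xi>-t\cot\theta\}$. Integrating over $\xi$,

$$\mathbb E\,G=2v\int_{-\infty}^0|t|h(t)\phi(t)\phi(t\cot\theta)\,dt=\frac v\pi\int_0^\infty x\,h(-x)\,e^{-x^2/(2\sin^2\theta)}dx=\frac{\sin^2\theta}{\pi}S(\sin\theta)\,v .$$

Since $P_wu=\sin\theta\,v$, this is (3). For $\theta\in\{0,\pi\}$ the mean of $G$ vanishes by symmetry, and the right side of that identity is read as zero. ∎

### B.2 Proof of Lemma 3.2

If $t=-sR$, then $r$ is exponential with rate $p=2s_a^2/s^2$, and $R^2=2pr$. For $s\ge s_a$ put $\psi_s=\arccos(s_a/s)\in[0,\pi/2-\pi a]$, so that $p=2\cos^2\psi_s$. For $s<s_a$ we have $p>2$, and we put $\psi_s=0$.

**Threshold filter.** Take $r_0=\log A/(2\sin^2\psi)$. Then $S=e^{(2-p)r_0}$ increases with $s$, equals $1$ at $s_a$ and equals $A$ at $s_b$. This gives (F1) and (F2). By the memoryless property,

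$$V\le Ce^{2r_0}(1+pr_0)^2S .$$

If $p\le2$, this is at most $Ce^{2r_0}(1+r_0)^2S$. If $p>2$, then $(1+pr_0)^2e^{-(p-2)r_0}\le C(1+r_0)^2$. Since $e^{2r_0}=A^{1/\sin^2\psi}$, (F3) follows.

**Bessel filter: response.** We use the classical integral [22, §3.983]

$$\int_0^\infty e^{-r\cos\omega}K_{i\tau}(r)\,dr=\int_0^\infty\frac{\cos\tau x}{\cosh x+\cos\omega}\,dx=\frac{\pi\sinh\tau\omega}{\sinh\pi\tau\,\sin\omega}.$$

It holds for $0<\omega<\pi$, and for imaginary $\omega$ by analytic continuation. Taking $\cos\omega=p-1$ gives

$$S(s)=\begin{cases}\dfrac{\cot\psi_s\,\sinh(2\tau\psi_s)}{1+2\tau},& s>s_a,\\[10pt] \dfrac{\coth(y/2)\,\sin\tau y}{1+2\tau},& s<s_a,\ \ p=1+\cosh y,\ \ y>0,\end{cases}\tag{6}$$

with the common limit at $s=s_a$. The inequality $\coth(y/2)\le1+2/y$ proves (F1).

For $s>s_a$, the factor $\psi_s\cot\psi_s$ lies in $[c,1]$ and $\sinh(2\tau\psi_s)/\psi_s$ is increasing. This proves the second part of (F2).

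Let $\tau$ be the least number in $[1,\infty)$ with $\tan(\pi a)\sinh(2\tau\psi)\ge(1+2\tau)A$. Since $\cot\psi_s\ge\tan\pi a$, we get $S\ge A$ on $[s_b,1]$. This choice also gives

$$\tau\le C(1+\log A),\qquad e^{\pi\tau}\le C(\tau A)^{\pi/(2\psi)}.\tag{7}$$

Finally, $\sinh x\ge xe^x/(1+2x)$ and (6) give

$$S(s)\ge c\,\tau^{-1}e^{2\tau\psi_s}\qquad(s\ge s_a).\tag{8}$$

**Bessel filter: noise.** In $K_{i\tau}(r)=\frac12\int_{\mathbb R}e^{-r\cosh x+i\tau x}dx$, shift the contour by $i(\pi/2-\beta)$ with $0<\beta\le\pi/2$. This yields

$$|K_{i\tau}(r)|\le e^{-\tau(\pi/2-\beta)}K_0(r\sin\beta).$$

The function $K_0$ is logarithmic at zero and $O(x^{-1/2}e^{-x})$ at infinity, so $K_0(x)\le Cx^{-1/8}e^{-x}$. Hence

$$V(s)\le\frac{Ce^{\pi\tau+2\tau\beta}}{(\sin\beta)^{1/4}}\int_0^\infty p\,(1+4p^2r^2)\,r^{-1/4}e^{-(p-2+2\sin\beta)r}\,dr .$$

Choose $\beta=\max\{\psi_s,1/\tau\}$. If $p\ge2$, the decay rate $p-2+2\sin\beta$ is at least $p\sin\beta$. If $p<2$, it equals
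$$2\sin\beta-2\sin^2\psi_s\ge2\sin\beta\,(1-\cos\pi a).$$
In both cases it is at least $cp/\tau$. Substituting $x=pr$ gives

$$V(s)\le C\tau^3p^{1/4}e^{\pi\tau+2\tau\psi_s}.$$

For $s\le s_a$ this is at most $C\tau^3e^{\pi\tau}s^{-1/2}$. For $s\ge s_a$ it is at most $C\tau^4e^{\pi\tau}S(s)$, by (8). Now (7) gives (F3). ∎

### B.3 An observable fairness score

Given $\gamma'>\gamma(a,b)$, choose $a<a'<b'<b$ with $\gamma(a',b')<\gamma'$. Use the filter for $(a',b')$ with $A=B/\rho$, where the constant $B\ge1$ is fixed later. Once $B$ is fixed, $\Lambda=O(\rho^{-\gamma'})$. Define

$$U(w)=2+\mathbb E\,h(w\cdot z).$$

**Lemma B.1.** *The following hold, with constants independent of $B$.*

1. *$U\ge1$ everywhere, and $U(w)\le3$ if all group errors of $w$ are at most $a'$.*
2. *If $w$ is not $(b,\rho)$-fair, then $U(w)\ge(b-b')B$.*
3. *$\mathbb E\,h(t)^2\le C\Lambda U$ and $\mathbb E\|G\|^2\le Cd\Lambda U$.*
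4. *If all group errors of $w^*$ are at most $a$, and $u_j\cdot w\ge0$ for all $j$, then $w^*\cdot\mathbb E\,G\ge cU(w)-1$.*

*Proof.* Part 1 follows from (3), (F1) and $S\ge-1$.

For part 2, a group with error above $b$ receives at least $(b-b')A$ from the range $\pi b'<\alpha<\pi b$ in (3). Such groups have total weight at least $\rho$, and all remaining contributions sum to at least $-1$.

Part 3 follows from (4) and (F3), because $|S|\le S+2$ and $(\sin\alpha)^{-1/2}$ is integrable.

For part 4, all $\theta_j$ are at most $\pi/2$. Let
$$\Sigma=\sum_{j:\,\theta_j>\pi a'}\rho_jS(\sin\theta_j).$$
By (F1) and (F2), $U\le3+C\Sigma$. For the groups in this sum, $\sin\theta_j\ge s_a$ and

$$w^*\cdot P_wu_j=u_j\cdot w^*-\cos\theta_j\,(w\cdot w^*)\ge\cos\pi a-\cos\pi a'>0 .$$

The other groups contribute at least $-1/\pi$ to $w^*\cdot\mathbb EG$, by (F1). Thus $w^*\cdot\mathbb EG\ge c'\Sigma-1/\pi$, which is at least $cU-1$ for small $c$. ∎

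Let $\hat U$ be the empirical version of $U$ from $C\Lambda/\delta$ fresh samples. Parts 1 and 3 and Chebyshev's inequality give, on every population,

$$\mathbb P\big(|\hat U(w)-U(w)|>U(w)/2\big)\le\delta.\tag{9}$$

### B.4 Proof of Theorem 3.3(i)

Take a net of the sphere with angular mesh $\pi(a'-a)$ and at most $C^d$ points. Estimate $U$ by the median of $O(d)$ independent copies of $\hat U$, each with $\delta=1/4$, using the same samples for all net points. By Hoeffding's inequality and a union bound, with probability $0.9$ every estimate is within $U/2$ of its target. This takes $O(d\Lambda)$ samples.

Return a net point whose estimate is at most $5$, and abstain if there is none. If $\mathrm{OPT}\le a$, some net point has $U\le3$, so the learner does not abstain. Any returned point has $U\le10$, so it is fair once $B>10/(b-b')$. ∎

### B.5 Proof of Theorem 3.3(ii)

Suppose first that $w^*$ has all group errors at most $a<1/4$. Fix $\delta>0$ and put

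$$D_k=\|w_k-w^*\|^2,\qquad \bar D=2-2\sin\pi a,\qquad \sigma=\tfrac12(\cos\pi a-\sin\pi a)>0 .$$

If $D_k\le\bar D$, then $w_k$ is within angle $\pi/2-\pi a$ of $w^*$. Every teacher is within angle $\pi a$ of $w^*$. So $u_j\cdot w_k\ge0$ for all $j$, and part 4 of Lemma B.1 applies.

**Initialisation.** We have $\mathbb Ez=\sqrt{2/\pi}\,\bar u$, where $\bar u=\sum_j\rho_ju_j$ satisfies $\|\bar u\|\le1$ and $\bar u\cdot w^*\ge\cos\pi a$. Hence
$$\big\|\bar u/\|\bar u\|-w^*\big\|^2\le2-2\cos\pi a=\bar D-4\sigma .$$
Since $\mathbb E\|z\|^2=d$, Markov's inequality shows that $O(d)$ samples give $D_0\le\bar D-3\sigma$ with probability $1-\delta$. Condition on such a $w_0$.

**Descent.** Let $\eta=\zeta/(d\Lambda)$ for a small constant $\zeta$, and choose $n$ with $\sigma/4\le\eta n\le\sigma/2$. Let $\kappa$ be the first $k$ with $D_k>\bar D$, capped at $n$. Write $U_k=U(w_k)$, and let $\mathbb E_k$ denote expectation given the past.

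Since $G_k\perp w_k$, the normalisation in (2) is the projection on the unit ball. Therefore

$$D_{k+1}\le D_k-2\eta\,w^*\cdot G_k+\eta^2\|G_k\|^2.\tag{10}$$

For $k<\kappa$ and small $\zeta$, Lemma B.1 gives

$$\mathbb E_kD_{k+1}\le D_k-2\eta(cU_k-1)+C\zeta\eta U_k\le D_k-c\eta U_k+2\eta .$$

Summing up to $\kappa$,

$$\mathbb E\sum_{k<\kappa}\eta U_k\le 5/c.\tag{11}$$

**The iterates stay in the good region.** Define

$$Q=\eta^2\sum_{k<\kappa}\|G_k\|^2,\qquad M=-2\eta\sum_{k<\kappa}w^*\cdot(G_k-\mathbb E_kG_k).$$

Part 3 of Lemma B.1 and (11) give $\mathbb EQ\le C\zeta$. Orthogonality of martingale increments gives $\mathbb EM^2\le4\mathbb EQ$. So for small $\zeta$, both $M$ and $Q$ are at most $\sigma$ with probability $1-\delta$. On that event, (10) and part 4 give
$$D_\kappa\le D_0+2\eta n+M+Q\le\bar D,$$
and hence $\kappa=n$.

**Selection and certification.** Let $J$ be uniform on $\{0,\dots,n-1\}$. By (11), $\mathbb E[U_J\mathbf 1\{J<\kappa\}]\le20/(c\sigma)$. Thus, with overall probability at least $1-3\delta$,

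$$U_J\le U_{\max}:=\frac{20}{c\sigma\delta}.$$

The constant $U_{\max}$ does not depend on $B$, so we may now fix $B>4U_{\max}/(b-b')$.

Accept $w_J$ if $\hat U(w_J)\le2U_{\max}$. By (9), the protocol accepts with probability at least $1-4\delta$ when $\mathrm{OPT}\le a$. On an arbitrary population, outside an event of probability $\delta$, acceptance implies $U(w_J)\le4U_{\max}$ and hence fairness. The total sample size is $O(d\Lambda)=O(d\rho^{-\gamma'})$. ∎

## C Proofs of the lower bounds

### C.1 Hiding a group

For a measure $\nu$ on $[0,\pi/2]$ and $x>0$, define

$$q_\nu(x)=\int\Phi(-x\cot\theta)\,d\nu(\theta),$$

where $\theta=0$ contributes zero. Write $q_\theta$ when $\nu=\delta_\theta$.

**Lemma C.1.** *For all small $\rho$ there are probability measures $\nu_0$ on $[0,\pi a]$ and $\nu_1$ on $[0,\pi/2]$, each with $O(L^2)$ atoms, such that $\nu_1(\{\pi b\})=\rho$ and*

$$\frac{(q_{\nu_1}(x)-q_{\nu_0}(x))^2}{q_{\nu_1}(x)+q_{\nu_0}(x)}\le C\rho^{\gamma}(1+x)\,e^{x^2/2}\qquad(x>0).\tag{12}$$

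*If $a\le1/4$, then $\nu_1$ is supported on $[0,\pi b]$.*

*Proof for $\psi\ge\pi/4$.* Take $\nu_0=\delta_{\pi a}$ and $\nu_1=(1-\rho)\delta_{\pi a}+\rho\,\delta_{\pi b}$. Since $1\le\gamma\le2$, the left side of (12) is at most

$$\min\big\{\rho q_{\pi b},\ (\rho q_{\pi b})^2/q_{\pi a}\big\}\le(\rho q_{\pi b})^\gamma q_{\pi a}^{1-\gamma}.$$

The Gaussian tail bounds give (12), because $\gamma\cot^2\pi b+(1-\gamma)\cot^2\pi a=-1$.

*Proof for $\psi<\pi/4$.* We obtain the measures as residues of a contour integral. For $\tau\ge1$ put

$$\mu(\xi)=\frac{1+\xi}{2s_a^2}-1,\qquad W(\xi)=\cosh(\tau\arccos\xi),\qquad \xi_b=\cos2\psi,\qquad \xi_*=2s_a^2-1 .$$

Then $\mu(1)=\cot^2\pi a$, $\mu(\xi_b)=\cot^2\pi b$ and $\mu(\xi_*)=0$. Also $\max\{0,\xi_*\}<\xi_b<1$, and
$$\mu_0:=\mu(0)=\tfrac12(\cot^2\pi a-1).$$

Since $\cosh$ is even, $W$ is analytic off $(-\infty,-1]$. Its zeros are simple and lie at

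$$\xi_k=\cosh y_k,\qquad y_k=\pi(k+\tfrac12)/\tau,\qquad k\ge0,$$

with $|W'(\xi_k)|=\tau/\sinh y_k$. On the imaginary axis, $\operatorname{Re}\arccos\xi=\pi/2$, so $|W|\ge\sinh(\pi\tau/2)$. On the ellipses $|\operatorname{Im}\arccos\xi|=\pi N/\tau$, for positive integers $N$, we have $|W|\ge1$.

Consider the right half-plane, cut along $(0,\xi_*]$ if $\xi_*>0$. On it define, with the principal square root,

$$F(\xi)=\frac{\sqrt{\mu(\xi)}\;\Phi\big(-x\sqrt{\mu(\xi)}\big)}{(\xi-\xi_b)(1+\xi)^2\,W(\xi)} .$$

For $\operatorname{Re}\zeta\ge0$, the identity $\Phi(-\zeta)=e^{-\zeta^2/2}\int_0^\infty\phi(s)e^{-\zeta s}ds$ gives $|\Phi(-\zeta)|\le e^{-\operatorname{Re}(\zeta^2)/2}$. Hence $|\Phi(-x\sqrt\mu)|\le e^{-\mu_0x^2/2}$ throughout the domain.

Apply the residue theorem to the part of the domain inside the $N$-th ellipse, and let $N\to\infty$. The outer arc contributes nothing in the limit, since $F=O(|\xi|^{-5/2})$ there. The other contributions are as follows.

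- The integral along the imaginary axis has modulus at most $Ce^{-\pi\tau/2}e^{-\mu_0x^2/2}$.
- The residue at $\xi_b$ is $c_b\,q_{\pi b}(x)$, where
$$c_b=\frac{\cot\pi b}{(1+\xi_b)^2\cosh2\tau\psi}>0 .$$
- The residue at $\xi_k$ is $c_k\,q_{\theta_k}(x)$. Here $\cot^2\theta_k=\mu(\xi_k)$, so $\theta_k<\pi a$. The coefficient $c_k$ is real, independent of $x$, and satisfies
$$|c_k|=\frac{\sqrt{\mu(\xi_k)}\,\sinh y_k}{\tau(\xi_k-\xi_b)(1+\xi_k)^2}\le\frac{Ce^{-y_k}}{\tau}.$$
- If $\xi_*>0$, the boundary runs from $0$ to $\xi_*$ above the cut and returns below it. On the two sides $\sqrt\mu=\pm i\sqrt{|\mu|}$. Since $\Phi(\zeta)+\Phi(-\zeta)=1$, the cut contributes $-\pi i\,c_*$, where
$$c_*=\frac1\pi\int_0^{\xi_*}\frac{\sqrt{|\mu(\xi)|}\;d\xi}{(\xi_b-\xi)(1+\xi)^2W(\xi)}\in[0,C].$$
If $\xi_*\le0$, which is the case $a\le1/4$, set $c_*=0$.

Since $q_{\pi/2}=1/2$, the residue theorem gives

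$$\Big|c_b\,q_{\pi b}(x)+c_*\,q_{\pi/2}(x)+\sum_{k\ge0}c_k\,q_{\theta_k}(x)\Big|\le Ce^{-\pi\tau/2}e^{-\mu_0x^2/2}.\tag{13}$$

The terms with $k>\tau^2$ have $\sum|c_k|\le Ce^{-\pi\tau}$ and $q_{\theta_k}(x)\le e^{-\mu_0x^2/2}$. So (13) remains true without them. The signed measure

$$\lambda=c_b\,\delta_{\pi b}+c_*\,\delta_{\pi/2}+\sum_{k\le\tau^2}c_k\,\delta_{\theta_k}$$

has total variation at most a constant $C_0$, independent of $\tau$. Its negative part lies in $(0,\pi a)$.

Define $\nu_1$ and $\nu_0$ by starting from

$$\tfrac12\delta_{\pi a}+\frac{\lambda^+}{2C_0}\qquad\text{and}\qquad\tfrac12\delta_{\pi a}+\frac{\lambda^-}{2C_0},$$

respectively, and placing the remaining mass at $0$. Choose $\tau$ so that $c_b=2C_0\rho$. Then $\tau=O(L)$ and $e^{-\pi\tau}\le C\rho^{\pi/(2\psi)}$. The left side of (12) is at most

$$\frac{Ce^{-\pi\tau}e^{-\mu_0x^2}}{q_{\pi a}(x)}\le C\rho^\gamma(1+x)\,e^{(\cot^2\pi a-2\mu_0)x^2/2}=C\rho^\gamma(1+x)\,e^{x^2/2}.\qquad∎$$

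We use the lemma in the following form. Let $e$ be a unit vector. Suppose that $P_0$ and $P_1$ have the same input law, and that under $P_i$ the label differs from $\operatorname{sign}(e\cdot x)$ with conditional probability $q_{\nu_i}(X)$, for a statistic $X$ of the input. Bernoulli laws with parameters $q,q'\le1/2$ satisfy $H^2\le2(q-q')^2/(q+q')$. Hence

$$H^2(P_0,P_1)\le2\,\mathbb E\min\big\{1,\ C\rho^\gamma(1+X)e^{X^2/2}\big\}.\tag{14}$$

### C.2 Proof of Theorem 3.4

The upper bounds without group labels were proved in Appendix B.

**Lower bound.** Apply Lemma C.1 to levels $(a,b'')$ with $b''>b$, and write $\gamma''=\gamma(a,b'')$. For each atom $\theta$ of $\nu_i$, create a group of the same weight with noisy teacher $\cos\theta\,e$. Population $0$ has $\mathrm{OPT}\le a$. Population $1$ has a group of weight $\rho$ on which every classifier has error at least $b''$. A certified learner must therefore distinguish the two populations.

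Here (14) holds with $X=|e\cdot x|$. Splitting the expectation at $X^2=2\gamma''L$ gives $H^2\le CL\rho^{\gamma''}$. Thus $n\ge c\rho^{-\gamma''}/L$. Let $b''\downarrow b$.

**With group labels.** Suppose there are at most $m$ groups, and draw $C(m/\rho)(d+\log m)$ samples. Call a group *seen* if it has at least $C'(d+\log m)$ of them. For suitable constants, the Chernoff and VC inequalities show that, with probability $0.9$:

- every group of weight at least $\rho/m$ is seen;
- on every seen group, the empirical errors of all classifiers are accurate to $(b-a)/2$.

Return a classifier with empirical error at most $(a+b)/2$ on every seen group, and abstain if there is none. The unseen groups have total weight below $\rho$, so this learner is certified. ∎

### C.3 Proof of Theorem 3.3(iii)

**Replacing noise by disagreement.** Put $k=d-1$ and let all variances be $1$. Fix orthonormal vectors $e,e'$. Draw $\theta\sim\nu_i$ and an independent standard Gaussian $g\in e^\perp$, and take the unit teacher

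$$u\ \propto\ \cos\theta\,e+\sin\theta\,g/\sqrt k .$$

Averaged over the teacher, the label differs from $\operatorname{sign}(e\cdot x)$ with probability exactly $q_{\nu_i}(X)$, where $X=\sqrt k\,|e\cdot x|/\|P_ex\|$. This is the absolute value of a Student variable. Its density at $s$ is at most

$$C(1+s^2/k)^{-(k+1)/2}\le Ce^{-s^2/2+s^4/(4k)} .$$

Let $x_0^2=2\gamma L$ and recall that $L/k\to0$. The range $X\le x_0$ contributes at most
$$C\rho^\gamma(1+x_0)^2e^{\gamma^2L^2/k}=\rho^{\gamma-o(1)}$$
to (14). For the remaining range,

$$\mathbb P(X>x_0)\le C\int_{x_0}^\infty s\,(1+s^2/k)^{-(k+1)/2}ds\le C(1+x_0^2/k)^{-(k-1)/2}=\rho^{\gamma-o(1)} .$$

Now put $\delta=(L/k)^{1/4}$ and condition $g$ on
$$\big|\|g\|/\sqrt k-1\big|\le\delta,\qquad |g\cdot e'|\le\delta\sqrt k .$$
By Gaussian concentration, the excluded event has probability at most $Ce^{-c\sqrt{Lk}}$, which is smaller than every power of $\rho$. Call the resulting teacher laws $\Pi_0,\Pi_1$ and the corresponding sample laws $P_0,P_1$. Then

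$$H^2(P_0,P_1)\le\rho^{\gamma-o(1)}.\tag{15}$$

Uniformly over these teachers, $u\cdot e\ge0$, $\angle(u,e)=\theta+o(1)$ and $u\cdot e'=o(1)$. The conditioning preserves the symmetry $g\mapsto-g$. So for every $w$ and every $\theta$,

$$\mathbb P\big(u\cdot w\le(u\cdot e)(w\cdot e)\ \big|\ \theta\big)\ge\tfrac12.\tag{16}$$

**Passing to finitely many groups.** Draw $m$ teachers independently from $\Pi_i$, give them equal weights, and let $m\to\infty$ with $n,d,\rho$ fixed. The $n$ samples come from distinct groups with probability at least $1-n^2/m$. Their law, averaged over the teachers, therefore tends to $P_i^{\otimes n}$ in total variation.

By the VC theorem, the empirical masses of all spherical caps converge uniformly to their $\Pi_i$-masses. So with probability tending to one, every classifier that is $(b,\rho)$-fair for the finite population is $(b,2\rho)$-fair for $\Pi_i$.

**Conclusion.** Apply this construction with levels $a''<a$ and $b''>b$, and with mass $4\rho$ in Lemma C.1. Under $\Pi_0$, the classifier $e$ has error at most $a$ for every teacher. Under $\Pi_1$, (16) shows that every $w$ has error above $b$ on mass at least $2\rho$.

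A certified learner thus abstains with probability at most $0.1$ under $P_0^{\otimes n}$ and at least $0.9$ under $P_1^{\otimes n}$. By (15), $n\ge\rho^{-\gamma(a'',b'')+o(1)}$. Let $a''\uparrow a$ and $b''\downarrow b$. ∎

### C.4 Proof of Theorem 3.5

**Upper bound.** Run the protocol with $(a,b)=(i\varepsilon/2,(i+1)\varepsilon/2)$ for $i=1,2,\dots$ while $a<1/4$. Give each run failure probability $\varepsilon/10$ and stop at the first acceptance. With probability at least $0.9$ no run fails. Acceptance then occurs no later than the first $i$ with $i\varepsilon/2\ge\mathrm{OPT}$, and the certified level is at most $\mathrm{OPT}+\varepsilon$. In every run $s_a/s_b\le1-c\varepsilon$ with an absolute constant $c$. Thus $\psi\ge c\sqrt\varepsilon$ and $\gamma=O(\varepsilon^{-1/2})$.

**Lower bound.** Take $a=1/6$ and $b=1/6+M\varepsilon$, with a large absolute constant $M$. Fix a small $\varepsilon$ and let $\rho\to0$ with $d=\lceil L^2\rceil$. Build $\Pi_0,\Pi_1$ as in C.3, with mass $8\rho$ at $\pi b$. Mix each in equal proportions with the single teacher
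$$f=\cos\tfrac\pi3\,e+\sin\tfrac\pi3\,e' .$$
The bound (15) and the passage to finitely many groups remain valid.

Put $\vartheta_0=\pi a$ and $\vartheta_1=\pi b$, so that $\nu_i$ is supported on $[0,\vartheta_i]$. Define $\beta_i$ by

$$\cos\vartheta_i\cos\beta_i=\cos(\pi/3-\beta_i),\qquad\text{that is,}\qquad\tan\beta_i=\frac{2\cos\vartheta_i-1}{\sqrt3}.$$

For small $\varepsilon$, both $\beta_i$ are close to $0.4$, and $\beta_0-\beta_1\ge cM\varepsilon$. The classifier $\cos\beta_i\,e+\sin\beta_i\,e'$ shows that population $i$ has
$$\pi\,\mathrm{OPT}\le\pi/3-\beta_i+o(1).$$
In particular, $\mathrm{OPT}\le0.24$.

In population $0$, a successful output $w$ must serve $f$. The triangle inequality then gives

$$\angle(w,e)\ge\beta_0-2\pi\varepsilon.\tag{17}$$

In population $1$, (16) and (17) imply that teachers of mass at least $2\rho$ satisfy

$$u\cdot w\le\cos\vartheta_1\cos(\beta_0-2\pi\varepsilon)+o(1)<\cos\vartheta_1\cos\beta_1-2\pi\varepsilon,$$

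provided $M$ is large. Their errors exceed $\mathrm{OPT}+\varepsilon$. So a successful output in population $1$ violates (17).

The learner therefore distinguishes the two populations, and (15) gives
$$\Gamma(\varepsilon)\ge\gamma(\tfrac16,\tfrac16+M\varepsilon)=\Omega(\varepsilon^{-1/2}).\qquad∎$$

## D Proofs for Section 4

### D.1 Proof of Proposition 4.1

Fix $a''<a$ and $b''>b$, and put $\cos\psi''=s_{a''}/s_{b''}$. Population $0$ is a single group with error $a$. Population $1$ has weight $\rho$ at error $b''$ and weight $1-\rho$ at error $0$. Let $F_0,F_1$ be the distribution functions of their margins.

By (3), a group at angle $\theta$ has
$$\mathbb P(t<-x)=\frac1\pi\int_0^\theta e^{-x^2/(2\sin^2\alpha)}d\alpha\qquad(x\ge0).$$
The law of $|t|$ is half-normal in every group, so $F_1-F_0$ is even. With $Y=e^{-x^2/(2s_{a''}^2)}$,

$$F_1(\pm x)-F_0(\pm x)\le\rho\,Y^{\cos^2\psi''}-(a-a'')Y\le C\rho^{1/\sin^2\psi''}=:\delta .$$

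The last step holds because the middle expression is positive only when $Y^{\sin^2\psi''}\le C\rho$.

Let $\omega$ be uniform on $(0,1)$, and couple $t_0=F_0^{-1}(\omega)$ with $t_1=F_1^{-1}(\omega+\delta\bmod1)$. Then $t_1\ge t_0$ unless $\omega\ge1-\delta$. A monotone audit thus accepts population $1$ with probability at least $0.9-n\delta$, which forces $n\ge0.8/\delta$. Let $a''\uparrow a$ and $b''\downarrow b$. ∎

### D.2 Proof of Theorem 4.2

**Construction.** Let $k=\lfloor L/4\rfloor$ and $\lambda_i=1+i/k$ for $0\le i\le k$. Lagrange interpolation gives coefficients $\ell_i$ with $p(0)=\sum_i\ell_i\,p(\lambda_i)$ for all polynomials of degree at most $k$. They satisfy

$$\sum_i|\ell_i|\le\sum_i\frac{(2k)^k}{i!\,(k-i)!}=\frac{(4k)^k}{k!}\le\rho^{-0.6}.$$

Let $\nu_0$ be uniform on the $\lambda_i$, and let
$$\nu_1=\nu_0+2\rho\Big(\delta_0-\sum_i\ell_i\delta_{\lambda_i}\Big).$$
For small $\rho$, both are probability measures whose atoms have mass at least $2\rho$. Their first $k$ moments agree.

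Take unit vectors $e,f$ at angle $\pi/3$. Population $i$ gives weight $1/2$ to a centred group with teacher $f$. For each atom $\lambda$ of $\nu_i$, it gives weight $\nu_i(\{\lambda\})/2$ to a group with mean $\lambda e$ and teacher $e$.

**The populations need different classifiers.** A student at angle $\beta\in(0,\pi/2)$ from $e$ has error
$$E_\lambda(\beta)=\mathbb E\,\Phi(-|\lambda+Z|\cot\beta)$$
on the group with mean $\lambda e$. This is strictly decreasing in $\lambda\ge0$, and $E_0(\beta)=\beta/\pi$.

In particular, $E_1(\pi/6)<1/6$. Tilting the bisector of $e$ and $f$ slightly towards $f$ shows that population $0$ has $\mathrm{OPT}\le1/6-3\varepsilon_0$, for an absolute $\varepsilon_0>0$. A successful output there has error at most $1/6-2\varepsilon_0$ on the group of $f$.

Population $1$ contains centred groups for both teachers, and has $\mathrm{OPT}=1/6$. The errors on these two groups sum to at least $1/3$. A successful output there has error at least $1/6-\varepsilon_0$ on the group of $f$. The learner must therefore distinguish the populations.

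**The populations are close.** They differ only through the law of $e\cdot x$ in the groups with teacher $e$. Use the Hermite expansion $\phi(x-\lambda)=\phi(x)\sum_l\mathrm{He}_l(x)\lambda^l/l!$. The moments of $\nu_0$ and $\nu_1$ agree for $l\le k$ and differ by at most $2^l$ otherwise. Cauchy–Schwarz and orthogonality give

$$\mathrm{TV}(P_0,P_1)\le\Big(\sum_{l>k}\frac{4^l}{l!}\Big)^{1/2}\le\exp(-ck\log k).$$

Distinguishing them requires $n\ge0.8\exp(ck\log k)\ge\rho^{-c'\log\log(1/\rho)}$. ∎
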